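# Chatter in Co-Learning Crowds: Universality Under Bounded Patience and a Converse to the Period-Two Theorem

Claude

*Autonomous unpublished manuscript*

Abstract— **A robot facing one Rescorla-Wagner learner can avoid chatter by delaying its corrections slightly. We prove that no algorithm of bounded patience does so in every crowd. For every learning rate and every such algorithm, unweighted networks of humans and robots, all trying only to match their neighbors, robustly carry out arbitrary Boolean computations. Deciding whether a crowd settles is PSPACE-hard. For robots that average their observations we obtain a dichotomy: either an explicit balance equation bounds the period of every limit cycle, or the crowd is again universal. Among forgetting curves, balance holds only when humans and robots use the same sliding window. Random inertia can leave the computation intact for exponentially long, whereas robots of growing patience settle in polynomial time.**

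## I. Introduction

When two agents adapt to each other at the same time, both may correct the same mismatch and thereby recreate it. Young, Yao and Zhang [1] call this *chatter*. With the Rescorla-Wagner model [2] for the human, they showed that their Dual Expert Algorithm (DEA) can chatter. They also showed that a more patient variant, HADEA, cannot. Their analysis concerns one human and one robot. In pedestrian traffic, one of their motivating examples, each agent has several partners.

Classical results suggest that such crowds should be simple. If agents on an undirected graph remember only the last round, every limit cycle has period at most two [3], [4]. Goles [5] extended this to memories of length $m$ with a time-reversal symmetry, where the period divides $m+1$. If agents never forget, they perform fictitious play, and their beliefs approach equilibrium [6]. Rescorla-Wagner learners lie between these extremes. Their behavior under random couplings is studied in [7].

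Complicated behavior is known under other assumptions. A self-inhibiting neuron with exponential memory has cycles of every period [8]. Symmetric networks perform polynomial-space computations if they are given exponentially large weights [9] or an external update schedule [10], [11]. In our setting the edges are unweighted and everyone updates in every round.

This paper makes three contributions. (1) We prove that crowds of Rescorla-Wagner humans are computationally universal with *every* robot algorithm of bounded patience, however nonlinear. (2) For averaging robots we find a necessary and sufficient condition for bounded periods, and prove universality whenever it fails. This is a converse to [3]–[5]. (3) We show that random inertia does not remove this behavior, while growing patience does. We also give a crowd in which HADEA is wrong in every round.

Several tools are borrowed. Our gates use multiphase clocking [12] and the reset-and-evaluate scheme of domino circuits [13]. Our first clock elaborates the pulse mechanism of [8]. The weights in the balance equation are multipliers of Zames-Falb type [14], and the reduction to time-invariant multipliers parallels [15]. The main step is to show that the learners themselves generate the clock.

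## II. Problem Setup

A *network* is a finite simple bipartite graph without isolated vertices, with humans on one side and robots on the other. In round $t$, agent $i$ plays $A_i(t)\in\{-1,1\}$ and then observes the mean action $u_i(t)$ of its neighbors. Unless stated otherwise, all humans follow one rule and all robots follow one rule.

### A. Human Learning Model

A *kernel* is a nonnegative sequence $(\kappa_s)_{s\in\mathbb Z}$ with sum one and $\kappa_s=0$ for $s\le0$, such that $\hat\kappa(z)=\sum_s\kappa_sz^s$ has finitely many zeros on $|z|=1$. An agent with kernel $\kappa$ follows

$$V_i(t)=\sum_{s\ge1}\kappa_su_i(t-s),\qquad A_i(t)=\begin{cases}1&V_i(t)\ge0,\\-1&V_i(t)<0.\end{cases}\tag{1}$$

Humans use a kernel $\kappa^H$. The Rescorla-Wagner update $V_i(t+1)=(1-\gamma)V_i(t)+\gamma u_i(t)$, with $0<\gamma<1$, is the case $\kappa_s=\gamma(1-\gamma)^{s-1}$. A *forgetting curve* is a sequence $\kappa_1\ge\kappa_2\ge\dots\ge0$ with sum one. It is a *sliding window* if $\kappa_1=\dots=\kappa_m=1/m$.

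**Lemma 2.1:** Every forgetting curve is a kernel.

*Proof:* We have $(1-z)\hat\kappa(z)/z=\sum_{s\ge1}(\kappa_s-\kappa_{s+1})(1-z^s)$. Taking real parts, a zero on the unit circle satisfies $z^s=1$ whenever $\kappa_s>\kappa_{s+1}$. □

### B. Robot Learning Algorithms

An *averaging robot* follows (1) with a kernel $\kappa^R$. A *machine* is a deterministic, time-invariant rule with an arbitrary state set. Its state determines its action, and its state and observation determine its next state.

**Definition 2.1:** A machine has *bounded patience* if for some $L$ the following hold from every state.

- (P1) After $L$ observations of the same strict sign, it plays that sign.
- (P2) After $L$ observations equal to the same $u\ne0$, its state depends only on $u$.

Any function of the last $L$ observations that satisfies (P1) qualifies. So do DEA and HADEA, applied to the majority action, when their counter $s_t$ is held at any fixed value.

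A trajectory starts from a *past* $(A(t))_{t<0}$, which need not obey the rules. Our pasts will be $T$-periodic. Each machine is initialized by feeding it its last $2T$ observations from a fixed default state.

### C. Chatter Definition

**Definition 2.2:** A trajectory *settles* if its actions are eventually constant, and *chatters* otherwise. A *cycle* is a periodic solution of the rules for all $t\in\mathbb Z$.

A map $F:\{\pm1\}^n\to\{\pm1\}^n$ is *$D$-local* if each output uses at most $D$ inputs and each input is used by at most $D$ outputs.

**Definition 2.3:** A pair of human and robot rules is *universal* if for every $D$ there are $C,T,\delta>0$ with the following property. Every $D$-local map $F$ on $n$ bits has a network with at most $Cn$ agents, degrees at most $C$, and $n$ marked humans. For each $x$, there is a $T$-periodic past from which the marked humans play $F^k(x)$ in round $kT$, for all $k\ge0$. This remains true if arbitrary errors of size at most $\delta$ are added to the $V_i(t)$ before their signs are taken.

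In particular, the computation persists on an open set of individual learning rates and initial expectations.

## III. Chatter Analysis

It is convenient to allow nonnegative rational weights $W_{ij}=W_{ji}$ between humans and robots. The *input* of agent $i$ is $\sum_jW_{ij}A_j(t)$. Its observation is its input divided by $d_i=\sum_jW_{ij}$.

**Lemma 3.1:** A weighted network is reproduced by an unweighted network in which each agent is replaced by copies.

*Proof:* Clear denominators, which changes no observation, and let $m$ be the largest weight. Use copies $(i,r)$ with $0\le r<m$. Join $(i,r)$ to $(j,r')$ if $(r+r')\bmod m<W_{ij}$. Each copy of $i$ then has exactly $W_{ij}$ neighbors among the copies of $j$. □

We can also add a rational *bias* $\beta\ne0$ to any agent's input. Take a new human and a new robot, joined with weight $2|\beta|$, which have always played $\operatorname{sign}\beta$. Link the agent to the appropriate one with weight $|\beta|$. The inputs of the new pair never change sign, so neither do their actions.

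**Lemma 3.2:** Fix a kernel or a machine of bounded patience, and let $\rho\ge1$. There is an $L$ with the following property. If all earlier inputs of an agent lie in $[-\rho,\rho]$ and the last $L$ are at least $1$, then it plays $1$. For a kernel, $d_iV_i\ge1/2$. The same holds with signs reversed.

*Proof:* For machines this is (P1). For kernels, $d_iV_i\ge1-(1+\rho)\sum_{s>L}\kappa_s$. □

**Definition 3.1:** A *$T$-clock* is a weighted network with a $T$-periodic cycle in which no $V_i(t)$ vanishes and, for each $k\in\mathbb Z_T$, some human plays $1$ exactly when $t\equiv k$. We call this human *pulse $k$*.

We first show that clocks suffice for computation.

**Lemma 3.3:** Let the robots be averaging or of bounded patience. If $T$-clocks exist for arbitrarily large $T$, then the pair of rules is universal.

*Proof:* Arrange monotone gates in three groups, with $1$ meaning true.

- Group 0 stores $x_i$ and $-x_i$ for each $i$.
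- Group 1 has an AND gate detecting each assignment of the inputs of each $F_i$.
- Group 2 has OR gates computing $F_i$ and $-F_i$. Each is copied back to group 0, whose gates are one-input ANDs.

Choose $e=e(D)$ larger than every fan-in and fan-out, and put $M=e+1$. Each gate $g$ consists of a human, with action $A_g$, and a robot, joined with weight $M$. A wire $f\to g$ is a link of weight $1$ between the human of $f$ and the robot of $g$. For a gate with $k$ inputs, let $b_g=1-k$ for AND and $b_g=k-1$ for OR. Then

$$v_g=\sum_{f\to g}A_f+b_g$$

has the sign of the desired output, and $|v_g|\ge1$.

Take $L$ from Lemma 3.2 for both rules, with $\rho=4M$. Fix a $T$-clock with $T\ge6L$. Split $\{0,\dots,T-1\}$ into consecutive slots $I_0,I_1,I_2$ of length at least $2L$. With indices modulo 3, the robot of a gate in group $j$ receives the additional periodic input

$$\varphi_g(t)=\begin{cases}0&t\in I_j\quad\text{(hold)},\\-2M&t\in I_{j+1}\quad\text{(reset)},\\M+b_g&t\in I_{j+2}\quad\text{(evaluate)}.\end{cases}$$

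To supply it, give the robot a private clock, link it to pulse $k$ with weight $(\varphi_g(k)-\min\varphi_g)/2$, and add a bias. Multiply the clock's internal weights by a large constant. The new links then leave the signs of its humans unchanged, and the observations of its robots are exactly as before.

The input of the robot of $g$ is $MA_g+\sum_{f\to g}A_f+\varphi_g$. The input of its human has the sign of that robot's action and magnitude at least $1$. Both inputs are bounded by $\rho$.

Say that $g$ *shows* $\sigma\in\{\pm1\}$ if the last $L$ inputs of both its agents have sign $\sigma$ and magnitude at least $1$. Both agents then play $\sigma$. The gate continues to show $\sigma$ while its robot receives such inputs. From any condition, $2L$ consecutive such inputs to the robot make it show $\sigma$. The three slots therefore act as follows.

*Hold.* The term $MA_g$ dominates, so the value shown is preserved.

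*Reset.* The robot's input is at most $-1$, so the gate ends by showing $-1$.

*Evaluate.* The preceding group is holding, so $v_g$ is constant. The robot's input is $M(1+A_g)+v_g$. If $v_g\le-1$, the gate keeps showing $-1$. If $v_g\ge1$, the input is at least $1$ throughout, and the gate ends by showing $1$.

In the past, let the clocks follow their cycles, let groups 0 and 2 constantly play the encoding of $x$, and let group 1 play $-1$. At time $0$, group 0 shows the encoding of $x$ and group 1 shows $-1$. By induction, group 0 shows the encoding of $F^k(x)$ at time $kT$.

The degrees are bounded and the weights come from a finite set, independently of $n$ and $F$. Lemma 3.1 gives the required unweighted network. Every sign of $V_i$ used above has a uniform margin. Every action not specified above was treated as an arbitrary number in $[-1,1]$. Hence the argument survives small errors, even errors that differ between copies. □

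We now construct clocks. Each robot is steered into switching in the very round when one human's expectation of it peaks. That human responds with a pulse, and the pulses steer the other robots.

Write $\kappa^{[T]}_r=\sum_{n\in\mathbb Z}\kappa_{r+nT}$. A kernel acts on $T$-periodic sequences by the circulant matrix

$$(Ky)(t)=\sum_{r\in\mathbb Z_T}\kappa^{[T]}_ry(t-r).$$

**Lemma 3.4:** If $\kappa=\kappa^H$ is a strictly decreasing forgetting curve and the robots have bounded patience, then $T$-clocks exist for all large $T$.

*Proof:* Let $L$ be as in Definition 2.1. Take $T>2L$ with $\sum_{s>T-L}\kappa_s<\kappa_L$. Consider a $T$-periodic sequence $y$ that equals $-1$ on a set of phases $J$, where $0\in J\subseteq\{0,\dots,L-1\}$, and equals $1$ elsewhere. Then

$$(Ky)(j)=1-2\sum_{i\in J}\kappa^{[T]}_{j-i}.$$

This has a unique maximum, at $j\equiv0$. Indeed, $\kappa^{[T]}$ strictly decreases on $1,\dots,T$, so the sum is larger for $L\le j<T$ than for $j=T$. For $1\le j<L$ the sum is at least $\kappa_L$, while for $j=T$ it is less than $\kappa_L$.

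Let $\eta>0$ be the smallest gap between the maximum and another value, over all such $J$. Choose an integer $M$ with $M\eta>2T$, and put $N=2M+2T-3$.

By (P2), $L$ observations equal to $1/N$ put the machine in a definite state, in which it plays $1$. Let $d$ be the number of subsequent observations equal to $-1/N$ after which it first plays $-1$. By (P1), $1\le d\le L$.

Take humans $h_k$ and robots $r_k$ for $k\in\mathbb Z_T$. Link $r_k$ to $h_{k+j}$ with weight

$$w_j=\begin{cases}M&j=0,\\1&1\le j<T-d,\\0&T-d\le j<T.\end{cases}\tag{2}$$

Give each $r_k$ two separate biases, $M+T-2$ and $-d$. Its total weight is then $N$.

Suppose each $h_k$ is pulse $k$. At time $k+j$, robot $r_k$ observes $(2w_j-1)/N$. By (P2), these observations determine a periodic sequence of states. By (P1) and the choice of $d$, the robot plays $1$ for $L\le j<T$ and $-1$ for $j=0$. Its actions are therefore a sequence $y$ of the above form, shifted by $k$.

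Given these robot actions, the unnormalized expectation of $h_k$ at time $k+j$ differs from $M(Ky)(j)$ by less than $T$. Since $M\eta>2T$, a rational bias makes it positive at $j=0$ and negative at every other phase. Thus $h_k$ is indeed pulse $k$. □

Lemmas 3.3 and 3.4 give our first main result.

**Theorem 3.5:** Let the humans have any strictly decreasing forgetting curve, for example the Rescorla-Wagner curve with any $\gamma\in(0,1)$. With every robot algorithm of bounded patience, the pair is universal.

We turn to averaging robots and arbitrary human kernels. For a nonnegative summable sequence $\ell=(\ell_s)_{s\ne0}$, put

$$(D_\ell\kappa)_r=\sum_{s\ne0}\ell_s(\kappa_r-\kappa_{r+s}).$$

**Definition 3.2:** The pair $(\kappa^H,\kappa^R)$ is *balanced* if there are such sequences $\ell^H,\ell^R$, not both zero, with

$$(D_{\ell^H}\kappa^H)_r+(D_{\ell^R}\kappa^R)_{-r}=0\qquad\text{for all }r\in\mathbb Z.\tag{3}$$

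We will use the following maximum principle:

$$(D_\ell\kappa)_r=0\ \text{ for all }r\ge1\quad\Longrightarrow\quad\ell=0.\tag{4}$$

Indeed, if $\ell_s>0$ and $r$ maximizes $\kappa$, then so do $r+s,r+2s,\dots$, contradicting summability. In particular, both sequences in (3) are nonzero.

**Lemma 3.6:** For a balanced pair, there is an integer $q\ge1$ such that every cycle of every network has period dividing $q$.

*Proof:* Take a cycle of period $p$, and write $\kappa^i,\ell^i$ for the sequences on the side of agent $i$. Define

$$S=\sum_i\sum_{t\in\mathbb Z_p}\sum_{s\ne0}\ell^i_s\,d_iV_i(t)\,\bigl(A_i(t)-A_i(t-s)\bigr).$$

Let $C_{ij}(r)=\sum_tA_i(t)A_j(t-r)$. Substituting (1) gives

$$S=\sum_i\sum_{j\sim i}\sum_r(D_{\ell^i}\kappa^i)_r\,C_{ij}(r).$$

Since $C_{ji}(r)=C_{ij}(-r)$, the two contributions of each edge cancel by (3). Thus $S=0$.

By periodicity, replacing every $V_i(t)$ by $V_i(t)+\varepsilon$ leaves $S$ unchanged. For small $\varepsilon>0$ we have $A_i(t)(V_i(t)+\varepsilon)>0$. Every term of $S$ is then nonnegative, so $A_i(t)=A_i(t-s)$ whenever $\ell^i_s>0$. Take $q=\operatorname{lcm}(|s|,|s'|)$ for any $s,s'$ with $\ell^H_s,\ell^R_{s'}>0$. □

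The next lemma shows that balance is the only obstruction to clocks.

**Lemma 3.7:** An unbalanced pair has $T$-clocks for all sufficiently large primes $T$.

*Proof:* For large primes $T$, neither $\hat\kappa^H$ nor $\hat\kappa^R$ vanishes at a $T$-th root of unity. The circulant matrices $K_H,K_R$ are then invertible.

Take one human for every $x\in\{\pm1\}^{\mathbb Z_T}$ and one robot for every $y\in\{\pm1\}^{\mathbb Z_T}$. Each is to play its own label. We seek real weights such that, for all $x,y,t$,

$$x(t)\sum_{y'}W_{xy'}(K_Hy')(t)>0,\qquad y(t)\sum_{x'}W_{x'y}(K_Rx')(t)>0.\tag{5}$$

If (5) has a solution, it has a rational one. Replace agent $i$ by two agents $(i,\sigma)$, $\sigma=\pm1$, playing $\sigma A_i$. Link $(i,\sigma)$ to $(j,\sigma')$ with weight $|W_{ij}|$ when $\sigma\sigma'W_{ij}>0$. This is a $T$-clock.

Suppose (5) has no solution. Gordan's theorem states that if finitely many linear forms cannot all be positive, then a nontrivial nonnegative combination of them vanishes. Hence there are vectors $a_x,b_y$, not all zero, with $x(t)a_x(t)\ge0$, $y(t)b_y(t)\ge0$, and

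$$\langle a_x,K_Hy\rangle+\langle b_y,K_Rx\rangle=0\qquad\text{for all }x,y.$$

The vectors $K_Hy$ span $\mathbb R^T$, and the second term is linear in $x$. Therefore $a_x=Px$ for a matrix $P$. Likewise $b_y=Qy$, and

$$P^{\mathsf T}K_H+K_R^{\mathsf T}Q=0.\tag{6}$$

Since $x(t)(Px)(t)\ge0$ for every sign vector, $P_{tt}\ge\sum_{t'\ne t}|P_{tt'}|$. The same holds for $Q$, so $\operatorname{tr}P+\operatorname{tr}Q>0$. Averaging over cyclic shifts preserves these properties and (6). We may thus assume that $P$ and $Q$ are circulant.

Their row sums are nonnegative. Applying (6) to the constant vector shows that both are zero. Consequently

$$(Px)(t)=\sum_{0<|s|<T/2}\ell^{H,T}_s\bigl(x(t)-x(t-s)\bigr),\qquad\ell^{H,T}_s\ge0,$$

and $Q$ has the same form with weights $\ell^{R,T}$. Entry by entry, (6) is now (3) for the periodized kernels. Normalize the total masses of the two sequences to add up to one.

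Suppose this happens for infinitely many primes. Along a subsequence, the masses converge to $m_H,m_R$ with $m_H+m_R=1$, and the sequences converge pointwise to $\ell^H,\ell^R$. For fixed $r$, the difference $\kappa^{[T]}_{r+s}-\kappa_{r+s}$ tends to zero uniformly on $|s|<T/2$. Also $\kappa_{r+s}\to0$ as $|s|\to\infty$. Passing to the limit gives

$$m_H\kappa^H_r+m_R\kappa^R_{-r}=\sum_s\ell^H_s\kappa^H_{s+r}+\sum_s\ell^R_s\kappa^R_{s-r}.\tag{7}$$

Summing over $r$ yields $\sum\ell^H+\sum\ell^R=1$. By Fatou's lemma, $\sum\ell^H\le m_H$ and $\sum\ell^R\le m_R$, so equality holds in both. Then (7) is (3), a contradiction. □

**Lemma 3.8:** A pair is unbalanced if either kernel is positive at every lag $s\ge1$. Two forgetting curves are balanced exactly when they are the same sliding window.

*Proof:* Suppose the pair is balanced and, by symmetry, that $\kappa^H_s>0$ for all $s\ge1$. Equation (3) at $r=0$ forces $\ell^H_s=0$ for $s>0$. Hence $(D_{\ell^H}\kappa^H)_r=0$ for $r\le0$. By (3) and (4), $\ell^R=0$, which is impossible.

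It remains to consider forgetting curves with finite supports $[1,m]$ and $[1,m']$. Write (3) in the form (7), where $m_H,m_R>0$ are the masses. The left side has support $[1,m]\cup[-m',-1]$. If $\ell^H_s>0$, this set contains the interval $[1-s,m-s]$. As $s\ne0$, that interval lies in $[-m',-1]$, so $m\le m'$.

By symmetry $m=m'$, and both sequences $\ell$ are supported at $s=m+1$. Thus $m_H\kappa^H_r=m_R\kappa^R_{m+1-r}$ for $1\le r\le m$. One side is nonincreasing in $r$ and the other is nondecreasing, so both are constant. Conversely, for equal windows of length $m$, unit masses at $s=m+1$ solve (3). □

Combining Lemmas 3.3 and 3.6–3.8 gives our second main result.

**Theorem 3.9:** Let the robots be averaging. If the kernels are balanced, the periods of all cycles of all networks divide a fixed integer. Otherwise every sufficiently large prime is a period, and the pair is universal. In particular:

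1. Rescorla-Wagner humans are universal with every averaging robot.
2. Two forgetting curves are universal unless they are the same sliding window.

For equal windows of length $m$ we recover the period bound $m+1$ of [5], and $m=1$ is the period-two theorem. With equal kernels, the bound covers all undirected graphs by passing to the bipartite double cover.

**Theorem 3.10:** Fix a universal pair from Theorem 3.5 or Theorem 3.9.

1. There are networks of bounded degree with $O(n)$ agents in which the marked actions, sampled every $T$ rounds, have least eventual period $2^n$.
2. Given a network and a periodic past, deciding whether the trajectory settles is PSPACE-hard. This holds even under the promise that it either reaches unanimity or chatters.

*Proof:* For part 1, use bits in $\{0,1\}$ and simulate the counter

$$c_0'=1,\qquad b_i'=b_i\oplus c_i,\qquad c_{i+1}'=b_ic_i\qquad(0\le i<n).$$

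By induction, $c_i$ eventually equals $1$ once every $2^i$ steps, and $b_i$ has least eventual period $2^{i+1}$.

For part 2, fix a deterministic linear-space Turing machine with a PSPACE-complete acceptance problem. Its step map is $D$-local for a fixed $D$. We may assume that one designated bit becomes $1$ exactly if the machine accepts. Build the weighted network of Lemma 3.3, whose agents we call *old*, and let $o$ be the marked human for this bit. If the machine does not accept, the gate of $o$ shows $-1$ at all times. If it accepts, $o$ plays $1$ throughout some hold slot.

Let $b$ be an integer exceeding every old human's total weight. Let $B$ be an integer exceeding $b$ times the number of old humans. Add human-robot pairs $1,\dots,T$, joined internally with weights $M_1=M$ and $M_j=B+1$ for $j>1$. Link robot $j$ to human $j-1$ with weight $1$, where human $0$ is $o$, and give it bias $M_j$. Its input is $M_j(1+A_j)+A_{j-1}$.

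Add a further robot $Z$, linked to human $T$ with weight $B$ and to every old human with weight $b$. Give every old human an additional bias $b$. The new pairs $1,\dots,T$ and $Z$ have past action $-1$. While $Z$ plays $-1$, its links cancel these biases and the computation is unaffected.

If the machine does not accept, the chain and $Z$ stay at $-1$. The clocks run forever, so the trajectory chatters.

If it accepts, let $t_0$ be the first round in which $o$ plays $1$. A change crosses at most one link per round, so $Z$ plays $-1$ through round $t_0+2T$. By round $t_0+T$, human $o$ has played $1$ for $2L$ consecutive rounds. Pair 1 then shows $1$, and it does so forever because its robot's input is at least $2M-1$.

By Lemma 3.2, the later pairs and then $Z$ eventually play $1$ forever. Every old human then has input at least $b$. Thus all humans, and afterwards all robots, play $1$ forever. The weights are $O(n)$ with bounded denominators, so Lemma 3.1 completes the reduction in polynomial time. □

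## IV. Crowd Aware Robots

A standard remedy for simultaneous corrections is *inertia*. Each robot independently follows its rule with probability $p\in(0,1)$ and otherwise repeats its action. When all players have inertia, fading-memory fictitious play converges almost surely in potential games without ties [16]. Exponential convergence times are known for memoryless players [17]. We show that inertial robots sustain arbitrary computations, even when the kernels are balanced.

**Theorem 4.1:** Fix a human forgetting curve, a robot kernel, $p\in(0,1)$ and $D$. There are $C,T,c>0$ such that, for $m\ge C$, every $D$-local map $F$ on $n$ bits has a network of at most $Cnm$ agents with inertial robots and the following property. For each $x$ there is a past from which, with probability at least $1-CnNe^{-cm}$, the marked humans play $F^k(x)$ in all rounds $kT<N$.

*Proof:* Let $\pi_s=p(1-p)^s$ for $s\ge0$. The convolution $\kappa^H*\pi$ is a kernel that is positive at every lag $s\ge1$. By Theorem 3.9 and Lemma 3.8, the pair $(\kappa^H*\pi,\kappa^R)$ is universal, with some tolerance $\delta$. Take its network and replace each robot by $m\ge1/\delta$ inertial copies with the same neighbors.

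The copies of a robot share an intended action $y(t)$. Their mean action satisfies

$$\bar y(t)=(1-p)\bar y(t-1)+py(t)+\xi(t).$$

Conditionally on earlier rounds, Hoeffding's inequality gives $\Pr(|\xi(t)|>p\delta)\le2e^{-mp^2\delta^2/2}$.

Choose the past so that $|\bar y-\pi*y|\le\delta$. This bound persists while $|\xi|\le p\delta$. During that time the humans respond to the intended actions with kernel $\kappa^H*\pi$, up to errors of at most $\delta$. A union bound finishes the proof. □

Chatter can be avoided by giving up bounded patience. Algorithm 1 uses a shared round counter and no knowledge of the humans. Its analysis is the usual potential argument for alternating best responses.

**Algorithm 1** Crowd Aware Robot, in round $t$

1: **if** $t$ is a positive square and $A_i(t-1)u_i(t-1)<0$ **then** $A_i(t)=-A_i(t-1)$

2: **else** $A_i(t)=A_i(t-1)$

**Theorem 4.2:** Consider a network with $E$ edges and maximum degree $\Delta$. Let the humans be Rescorla-Wagner learners with arbitrary rates $\gamma_i\in[\gamma_0,1)$, where $\gamma_0>0$, and arbitrary $V_i(0)\in[-1,1]$. Under Algorithm 1, the trajectory settles by round $(k_0+E+1)^2$, where $k_0=\lceil\ln(2\Delta)/(2\gamma_0)\rceil$. In the limit, every agent matches at least half of its neighbors.

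*Proof:* During the block $k^2\le t<(k+1)^2$, human $i$ has a constant observation $u_i$. If $k\ge k_0$, then in the last round of the block

$$|V_i-u_i|\le2(1-\gamma_0)^{2k}<1/\Delta.$$

Every human with $u_i\ne0$ therefore plays its sign. Hence the number $m_k$ of mismatched edges in that round is the smallest possible given the robots' actions.

If some robot switches next, the mismatch count against these human actions decreases, so $m_{k+1}<m_k$. This can happen at most $E$ times. If no robot switches, every $V_i$ keeps its sign as it moves toward $u_i$, and no agent ever switches again. Every agent then matches at least half of its neighbors. □

## V. Example

Unmodified HADEA has an unbounded counter, so Theorem 3.5 does not apply to it directly. The clock (2) nevertheless makes it chatter. Once $s_t>1$, HADEA switches every second round if it is contradicted in every round [1, Sec. IV].

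Let $\gamma=1/2$ and $T=4$. Link $r_k$ to $h_k$ with weight $4$ and to $h_{k+1}$ with weight $1$. Give each $r_k$ bias $4$ and each $h_k$ bias $-2$, so that $h_k$ has total weight $7$. The following table is an exact periodic pattern.

| $t-k \pmod 4$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| action of $r_k$ | $-1$ | $-1$ | $1$ | $1$ |
| input of $r_k$ | $7$ | $1$ | $-1$ | $-1$ |
| input of $h_k$ | $-7$ | $-5$ | $3$ | $1$ |
| $7V$ for $h_k$ | $1/5$ | $-17/5$ | $-21/5$ | $-3/5$ |
| action of $h_k$ | $1$ | $-1$ | $-1$ | $-1$ |

Each value of $7V$ is the average of the preceding value and the preceding input. Each $r_k$ opposes the majority of its humans in every round. Lemma 3.1 makes the network unweighted.

For any other $\gamma$, the Rescorla-Wagner average of the pattern $(-1,-1,1,1)$ still has its unique maximum at phase $0$. As in Lemma 3.4, a larger first weight and suitable biases give the same chatter.

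## VI. Conclusion

Bounded patience can prevent chatter with one Rescorla-Wagner human, but it cannot do so in every crowd, where the dynamics are computationally universal. For averaging learners, equation (3) decides exactly whether periods are bounded. Growing patience restores convergence.

These are worst-case results, for constructed networks and open sets of initial expectations. We do not determine how often such chatter arises in random networks or from random initial conditions.

## References

[1] C. Young, N. Yao, and F. Zhang, "Avoiding chatter in an online co-learning algorithm predicting human intention," in *IEEE Conference on Decision and Control*, 2019.

[2] R. A. Rescorla and A. R. Wagner, "A theory of Pavlovian conditioning," in *Classical Conditioning II*, 1972.

[3] E. Goles and J. Olivos, "Periodic behaviour of generalized threshold functions," *Discrete Mathematics*, vol. 30, 1980.

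[4] S. Poljak and M. Sůra, "On periodical behaviour in societies with symmetric influences," *Combinatorica*, vol. 3, 1983.

[5] E. Goles, "Dynamical behaviour of neural networks," *SIAM Journal on Algebraic and Discrete Methods*, vol. 6, 1985.

[6] D. Monderer and L. S. Shapley, "Fictitious play property for games with identical interests," *Journal of Economic Theory*, vol. 68, 1996.

[7] J. Garnier-Brun, M. Benzaquen, and J.-P. Bouchaud, "Unlearnable games and 'satisficing' decisions: A simple model for a complex world," arXiv:2312.12252, 2023.

[8] J. Nagumo and S. Sato, "On a response characteristic of a mathematical neuron model," *Kybernetik*, vol. 10, 1972.

[9] P. Orponen, "The computational power of discrete Hopfield nets with hidden units," *Neural Computation*, vol. 8, 1996.

[10] E. Goles, P. Montealegre, V. Salo, and I. Törmä, "PSPACE-completeness of majority automata networks," *Theoretical Computer Science*, vol. 609, 2016.

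[11] M. Ríos-Wilson and G. Theyssier, "On symmetry versus asynchronism: At the edge of universality in automata networks," arXiv preprint, 2021.

[12] E. Goto, "The parametron, a digital computing element which utilizes parametric oscillation," *Proceedings of the IRE*, vol. 47, 1959.

[13] R. H. Krambeck, C. M. Lee, and H.-F. S. Law, "High-speed compact circuits with CMOS," *IEEE Journal of Solid-State Circuits*, vol. 17, 1982.

[14] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM Journal on Control*, vol. 6, 1968.

[15] A. Kharitenko and C. Scherer, "Time-varying Zames-Falb multipliers for LTI systems are superfluous," *Automatica*, vol. 147, 2023.

[16] J. R. Marden, G. Arslan, and J. S. Shamma, "Joint strategy fictitious play with inertia for potential games," *IEEE Transactions on Automatic Control*, vol. 54, 2009.

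[17] P. Penna and L. Viennot, "Independent lazy better-response dynamics on network games," in *International Conference on Algorithms and Complexity*, 2019.
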